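# THE COUNTING POWER OF SPECTRALIZATION: EXACT LIMITS FOR THE ADJACENCY MATRIX AND THE NORMALIZED LAPLACIAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectralization records the responses of a rooted graph invariant to all spectral filters of a graph operator, and it makes $k$-FWL strictly more expressive. We ask which substructures it makes countable. For $k\ge1$ and $s\ge0$, we equip $k$-FWL with all $(k+1)$-rooted homomorphism counts having at most $s$ non-root vertices. Spectralizing this family at $s=0$ gives Spectralized $k$-FWL. For two of the three standard operators, we determine exactly which motif parameters are counted at the graph level on arbitrary simple graphs. With the adjacency matrix, the countable patterns form an explicit, strictly larger class, which gives a maximal homomorphism characterization. With the normalized Laplacian, spectralizing this family makes no new motif parameter countable, and no homomorphism characterization exists. Spectralized $k$-FWL then determines the number of $(k+2)$-cliques only up to a worst-case factor $\Theta_k(\sqrt{\Delta/\delta})$, where $\Delta/\delta$ is the ratio of maximum to minimum degree. The combinatorial Laplacian remains open.

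## 1 Introduction

Graph neural networks (GNNs) are often supplied with rooted graph invariants (RGIs), such as homomorphism counts of small templates (Barceló et al., 2021; Bao et al., 2025). *Spectralization* (Anonymous, 2026) treats an RGI as a signal on node tuples and passes it through every spectral filter of an operator $T$. The operator is the adjacency matrix $A$, the Laplacian $L$, or the normalized Laplacian $\widetilde L$. Applied to atomic types, the construction gives Spec $k$-FWL, which is strictly stronger than $k$-FWL for all three operators. The proof counts copies of $K_{k+2}$ in regular graphs, where the three operators carry the same information.

One separating pair says little about the size of a gain. A finer measure is the set of substructures that a model can count (Zhang et al., 2024a). Anonymous (2026, Appendix A) leaves open a homomorphism characterization of Spec $k$-FWL, including maximality. The choice of operator matters here: several theorems of that paper assume $T=A$, while its downstream experiments spectralize homomorphism counts with $\widetilde L-I$.

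**Our contributions.** We study $k$-FWL equipped with all $(k+1)$-rooted homomorphism counts having at most $s$ non-root vertices. Theorem 4.2 gives its exact graph-level counting power in three settings: without Spectralization, with $T=\widetilde L$, and with $T=A$. The first two answers coincide for every $k\ge1$ and $s\ge0$. The third is strictly larger. Corollary 4.4 then settles the characterization problem positively for $A$ and negatively for $\widetilde L$.

The loss caused by normalization persists under approximation. Theorem 5.1 shows that, with $T=\widetilde L$, Spec $k$-FWL determines the number of copies of $K_{k+2}$ within a factor $\sqrt{\Delta/\delta}$, and that this is optimal up to a constant depending on $k$. Proposition 5.2 answers a further question from the same appendix: for $\widetilde L$, Spec 1-WL is strictly stronger than the spectral invariant test SI 1-WL.

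## 2 Related Works

The closest result is by Gai et al. (2025), who show that spectral invariant GNNs (Zhang et al., 2024b) with $T=A$ count homomorphisms exactly from parallel trees. This corresponds to $k=1$, $s=0$ in Theorem 4.2(iii). Their higher-order models still use pairwise spectral information, whereas Spectralization uses the higher-order filters of Wang et al. (2026). The case $s=0$ of Theorem 4.2(i) is due to Neuen (2024) and Lanzinger & Barceló (2024). Bao et al. (2025) express random-walk encodings as homomorphism counts weighted by inverse degrees, and we exploit similar weights. The recent limitations of Hordan et al. (2026) and Flora et al. (2026) concern distinguishing power, on simple-spectrum graphs and under truncation.

Our witnesses extend the graphs of Cai et al. (1992) and Fürer (2001). The parity certificates in Appendix C.4 are a rooted form of the oddomorphisms of Roberson (2022). Our decompositions follow the notion of $\mathcal H$-treewidth (Eiben et al., 2021), and Lemma B.2 adapts Mazoit's (2013) proof of the duality theorem of Seymour & Thomas (1993). Twin vertices were used to construct $\widetilde L$-cospectral graphs by Butler (2015). Our construction for $\widetilde L$ superposes parity gadgets of opposite signs, with degrees chosen so that they cancel under every normalized filter but not in the unweighted count.

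## 3 Preliminaries

**Notations.** Graphs are finite and simple. Throughout, $k\ge1$, $s\ge0$ and $q:=k+1$. For a vertex set $C$, let $\partial C$ be the set of its neighbors outside $C$. The tuple $\boldsymbol v^{i\leftarrow w}$ is $\boldsymbol v$ with entry $i$ replaced by $w$.

**Rooted Counts.** A template is a graph $H$ with roots $\boldsymbol r\in V(H)^q$, which may repeat. It defines the RGI $h_{H,\boldsymbol r}(G,\boldsymbol v)$, the number of homomorphisms $H\to G$ sending $\boldsymbol r$ to $\boldsymbol v$. Let $\mathfrak C_s$ be the family of these RGIs with at most $s$ non-root vertices. Counts with fewer roots are included by adding isolated roots. By inclusion–exclusion, $\mathfrak C_0$ has the same linear span as the atomic-type indicators.

**Spectralization.** Let $P_\lambda$ be the eigenspace projectors of $T$. The spectralization of a family of $q$-RGIs records, at each tuple, the distinct eigenvalues of $T$ and the values of
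$$\sum_{\lambda_1,\dots,\lambda_q}g(\lambda_1,\dots,\lambda_q)\,(P_{\lambda_1}\otimes\dots\otimes P_{\lambda_q})\,h$$
for all members $h$ and all continuous $g$.

**Refinement.** Given a label $\Psi$ on $q$-tuples, start from a constant coloring of $k$-tuples and iterate
$$\chi^{(t+1)}(\boldsymbol v)=\mathrm{hash}\Big(\chi^{(t)}(\boldsymbol v),\{\!\{(\chi^{(t)}(\boldsymbol v^{1\leftarrow w}),\dots,\chi^{(t)}(\boldsymbol v^{k\leftarrow w}),\Psi(\boldsymbol v,w)):w\in V(G)\}\!\}\Big).$$
Two graphs are *equivalent* if their color multisets agree in every round. We write $\mathrm{Raw}(k,s)$ when $\Psi=\mathfrak C_s$, and $\mathrm{Spec}^T(k,s)$ when $\Psi$ is the spectralization of $\mathfrak C_s$.

Thus $\mathrm{Raw}(k,0)$ has the power of $k$-FWL, and $\mathrm{Spec}^T(k,0)$ has the power of Spec $k$-FWL, since one round recovers their usual initial colors. For $k=1$ these are 1-WL and Spec 1-WL. Spectralizing only the identity signal $\mathbf 1[u=v]$ at $k=1$ gives SI 1-WL. The symbol $\prec$ denotes strictly smaller distinguishing power.

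**Counting.** A *motif parameter* is a finite real combination $f=\sum_F c_F\hom(F,\cdot)$ over pairwise non-isomorphic graphs. Its support is $\{F:c_F\neq0\}$. The subgraph count $\mathrm{sub}(F,\cdot)$ is a motif parameter whose support consists of the loop-free quotients of $F$ (Curticapean et al., 2017). An algorithm *counts* $f$ if $f$ agrees on every pair of equivalent graphs.

## 4 The Counting Power of Spectralization

The *torso* of $W\subseteq V(F)$ is the graph on $W$ in which two vertices are adjacent if $F$ joins them by a path with no inner vertex in $W$.

An *arm* of a connected set $C\subseteq V(F)$ is a path $x\,y_1\cdots y_a$ with $x\in\partial C$ and $y_1,\dots,y_a\in C$, such that $y_1$ is the only neighbor of $x$ in $C$ and $y_1,\dots,y_{a-1}$ have degree two in $F$. A vertex of $C$ is *exposed* if it lies on an arm of $C$.

**Definition 4.1.** A graph $F$ belongs to $\mathcal F_{k,s}$ if some $W\subseteq V(F)$ has a torso of treewidth at most $k$ and every component of $F-W$ has at most $s$ vertices. The class $\mathcal F^+_{k,s}$ is defined in the same way, with "at most $s$ unexposed vertices" in place of "at most $s$ vertices".

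In particular, $\mathcal F_{k,0}$ is the class of graphs of treewidth at most $k$.

**Theorem 4.2.** *For every $k\ge1$, $s\ge0$ and motif parameter $f$:*

*(i) $\mathrm{Raw}(k,s)$ counts $f$ if and only if its support lies in $\mathcal F_{k,s}$.*

*(ii) $\mathrm{Spec}^{\widetilde L}(k,s)$ counts $f$ if and only if its support lies in $\mathcal F_{k,s}$.*

*(iii) $\mathrm{Spec}^{A}(k,s)$ counts $f$ if and only if its support lies in $\mathcal F^+_{k,s}$.*

For instance, Spec 2-FWL counts $K_4$ with $A$ but not with $\widetilde L$. Likewise, $C_m\in\mathcal F_{1,s}$ exactly when $m\le2s+2$. Hence 1-WL counts no cycle longer than eight when given the $\widetilde L$-spectralizations of all templates with two distinct roots and at most five vertices. The next example shows that no finite supply of templates compensates for normalization.

**Example 4.3.** Let $\Theta$ be $K_{q,q}$ with each edge replaced by a path of length $2s+3$. Taking $W$ to be one side of $K_{q,q}$ shows that $\Theta\in\mathcal F^+_{k,0}$.

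However, $\Theta\notin\mathcal F_{k,s}$. Assign to each original vertex the nearer half of each incident path. The resulting connected sets have more than $s$ vertices, so any admissible $W$ meets all of them. Their intersections with $W$ form a $K_{q,q}$ minor of the torso, whose treewidth is therefore at least $q$.

**Corollary 4.4.** *Let $k\ge1$ and $s\ge0$.*

*(i) Two graphs are $\mathrm{Spec}^A(k,s)$-equivalent if and only if they have equal homomorphism counts from all $F\in\mathcal F^+_{k,s}$. No larger class has this property.*

*(ii) $\mathrm{Raw}(k,s)\prec\mathrm{Spec}^{\widetilde L}(k,s)$, and $\mathrm{Spec}^{\widetilde L}(k,s)$-equivalence is not equality of homomorphism counts from any class of graphs.*

## 5 Approximate Counting and the Choice of Operator

On regular graphs, Spec $k$-FWL counts $K_{k+2}$ with every operator (Anonymous, 2026, Propositions D.1 and D.2). For $\widetilde L$, this guarantee degrades with irregularity as follows.

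**Theorem 5.1.** *Let $k\ge1$ and $T=\widetilde L$.*

*(i) If $G^0,G^1$ are Spec $k$-FWL-equivalent and all their degrees lie in $[\delta,\Delta]$ with $\delta>0$, then*
$$\mathrm{sub}(K_{k+2},G^0)\le\sqrt{\Delta/\delta}\;\mathrm{sub}(K_{k+2},G^1).$$

*(ii) For every integer $\gamma\ge k+2$, there are connected Spec $k$-FWL-equivalent graphs with $O_k(\gamma^{2k+4})$ vertices and $\Delta/\delta\le2\gamma^2$ whose $K_{k+2}$-counts are positive and have ratio $\Omega_k(\gamma)$.*

The same construction gives two further separations.

**Proposition 5.2.**

*(i) For every $k\ge1$, the versions of Spec $k$-FWL with $T=A$ and $T=\widetilde L$ are incomparable.*

*(ii) For $T=\widetilde L$, SI 1-WL $\prec$ Spec 1-WL, as witnessed by two graphs on 54 vertices.*

Thus the equivalence of these two tests for $T=A$ (Anonymous, 2026, Proposition 4.9) does not extend to $\widetilde L$.

## 6 Conclusion

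On the families $\mathfrak C_s$, adjacency filters enlarge the countable patterns by exactly the exposed vertices. Normalized Laplacian filters distinguish more graphs but count nothing new. The operator is therefore a substantive design choice for tasks that depend on motif counts in irregular graphs.

## A Limitations and Discussions

We do not determine the counting power for $T=L$. Our results are worst-case and graph-level, and the witnesses for $\widetilde L$ may have large degrees.

Theorem 4.2 concerns the full families $\mathfrak C_s$. For a subfamily it gives only an upper bound on counting power, and the raw and spectralized versions can then differ. For example, the diagonal degree matrix $D$ adds nothing to 1-WL as a raw signal. Yet its response $(I-\widetilde L)D(I-\widetilde L)=D^{-1/2}A^2D^{-1/2}$ lets 1-WL count triangles.

## B More Background Knowledge

### B.1 Refinement as an Algebra of Signals

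Fix graphs $G^0,G^1$. A *signal* is a real function on $V(G^0)^q\sqcup V(G^1)^q$. Its *totals* are its sums over the two parts. Put $(S_if)(\boldsymbol v):=\sum_wf(\boldsymbol v^{i\leftarrow w})$.

Let $N=A$ if $T=A$, and $N=I-\widetilde L$ if $T=\widetilde L$. A *response* is a signal $(N^{a_1}\otimes\dots\otimes N^{a_q})h$ with $h\in\mathfrak C_s$ and all $a_i\ge0$, where factor $i$ acts on coordinate $i$.

The *generators* are the members of $\mathfrak C_s$ for Raw, the responses for Spec, and the responses of the identity signal for SI 1-WL. Let $\mathcal E$ be the closure of the generators and constants under linear combinations, products and the $S_i$. Both the generators and $\mathcal E$ are closed under coordinate permutations. The following argument is standard (cf. Dvořák, 2010).

**Lemma B.1.** *The graphs are equivalent if and only if every member of $\mathcal E$ has equal totals.*

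*Proof.* Refine both graphs jointly until stability. The *full color* of a $q$-tuple consists of its label and the stable colors of its $q$ subtuples of length $k$. By induction on rounds, permuting coordinates preserves equality of colors. Functions of the full color therefore include the generators and are closed under linear combinations, products and permutations. By stability they are closed under $S_q$, so they include $\mathcal E$. Equivalent graphs have equal multisets of full colors, and hence equal totals.

Conversely, equal totals give equal orders and equal traces $\mathrm{tr}\,N^a$, hence equal spectra in the spectral cases. Every filter agrees with a polynomial on the common spectrum, so the generators determine the labels. On a finite domain, every function of members of $\mathcal E$ is a polynomial in finitely many of them. Induction on rounds now puts the indicator of each color class in $\mathcal E$. The color multisets therefore agree. ∎

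For a response of $h_{H,\boldsymbol r}$, form $H^+$ by attaching to each $r_i$ a new path with $a_i$ edges. This path is *tail $i$*. Its other end is $x_i$, with $x_i=r_i$ if $a_i=0$. The $x_i$ are *pinned*, and all other vertices are *free*. The $r_i$ are *ports*, and the at most $s$ non-root vertices of $H$ are *plain*. For $N=A$, the response at $\boldsymbol v$ counts the homomorphisms of $H^+$ with $x_i\mapsto v_i$.

### B.2 Havens

A *haven* assigns to each $X\subseteq V(F)$ with $|X|\le q$ a component $\beta(X)$ of $F-X$, such that $\beta(X)\subseteq\beta(Y)$ whenever $Y\subseteq X$. Two sets *touch* if they intersect or are joined by an edge.

A family $\mathcal S$ of nonempty connected vertex sets is *closed* if it contains all nonempty connected subsets of its members. A *witness* for $\mathcal S$ is a set $W$ whose torso has treewidth at most $k$ and for which all components of $F-W$ lie in $\mathcal S$.

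The connected sets with at most $s$ vertices form a closed family. So do those with at most $s$ unexposed vertices. To see this, let $C'\subseteq C$ be connected and let $y\in C'$ end an arm of $C$. Let $x'$ be the last vertex of that arm outside $C'$. No earlier vertex of the arm lies in $C'$, by connectedness. Hence the part from $x'$ to $y$ is an arm of $C'$.

**Lemma B.2.** *If a closed family $\mathcal S_0$ has no witness, then $F$ has a haven whose values lie outside $\mathcal S_0$ and pairwise touch.*

*Proof.* Extend $\mathcal S_0$ to a maximal closed family $\mathcal S$ without a witness. We claim that any two connected sets outside $\mathcal S$ touch.

Otherwise choose non-touching $C_1,C_2$, each inclusion-minimal outside $\mathcal S$. Then $\mathcal S\cup\{C_i\}$ is closed. It has a witness $W_i$, and $C_i$ must be a component of $F-W_i$.

Let $Z$ be a minimum $C_1$–$C_2$ separator disjoint from $C_1\cup C_2$. Let $V_1$ be the component of $F-Z$ containing $C_1$, and put $V_2=V(F)\setminus(V_1\cup Z)$. Define
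$$W=(W_1\cap V_2)\cup Z\cup(W_2\cap V_1).$$
A component of $F-W$ inside $V_2$ lies in a component of $F-W_1$ other than $C_1$, so it belongs to $\mathcal S$. The same holds symmetrically inside $V_1$.

Let $J_2$ be the torso of $W$ restricted to $(W_1\cap V_2)\cup Z$, with $Z$ completed to a clique. Menger's theorem gives disjoint paths $P_z\subseteq V_1\cup\{z\}$ from $\partial C_1$ to each $z\in Z$. In the torso of $W_1$, the sets $P_z\cap W_1$ are nonempty and connected. They are pairwise adjacent because $\partial C_1$ is a clique there. A path defining a torso edge from $w\in W_1\cap V_2$ to $z$ extends along $P_z$ until it first meets $W_1$. Torso edges within $W_1\cap V_2$ are already edges of the torso of $W_1$.

Hence $J_2$ is a minor of the torso of $W_1$ and has treewidth at most $k$. So does the symmetric graph $J_1$. The torso of $W$ is contained in their union along the clique $Z$. Thus $W$ is a witness for $\mathcal S$, and this contradiction proves the claim.

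A set $X$ with $|X|\le q$ is not a witness, so some component of $F-X$ lies outside $\mathcal S$. By the claim it is unique; call it $\beta(X)$. Closedness gives monotonicity. ∎

## C Proofs for Section 4

### C.1 The Countable Patterns

**Lemma C.1.** *$\mathrm{Raw}(k,s)$ counts $\hom(F,\cdot)$ for $F\in\mathcal F_{k,s}$, and $\mathrm{Spec}^A(k,s)$ counts it for $F\in\mathcal F^+_{k,s}$.*

*Proof.* Take $W$ from Definition 4.1, and let $C$ be a component of $F-W$. The set $\partial C$ is a clique of the torso, so $|\partial C|\le q$. We show that the number of ways to map $C$, given the images of $\partial C$, is a generator. In the raw case this is immediate.

In the adjacency case, consider the maximal arms of $C$. If one ends at a vertex of degree at most two, it covers $C$, and we keep only that arm. Otherwise we keep all of them, and they are disjoint except possibly at their last vertices. Use the kept arms as tails, and give the other vertices of $\partial C$ tails of length zero. The plain vertices are exactly the unexposed ones, so the count is a response.

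Now $\hom(F,G)$ is a sum, over maps $W\to V(G)$, of products of generators. Each factor depends on a single bag of a width-$k$ decomposition of the torso. Summing out vertices from the leaves of the decomposition upward uses only products and the $S_i$. Thus $\hom(F,G)$, up to a power of $|V(G)|$, is the total of a member of $\mathcal E$. Lemma B.1 applies. ∎

### C.2 Layered Parity Graphs

Fix a connected base graph $B$ with at least one edge, a vertex $b_0$, an integer $p\ge0$, and a possibly empty graph $K$. Write $E(b)$ for the edges of $B$ at $b$. Each $b$ has a nonempty finite set $I_b$ of *layers*. Layer $i$ has a parity $\varepsilon_i\in\mathbb F_2$ and an integer $t_i\ge0$.

For $\sigma\in\{0,1\}$, layer $i\in I_b$ contributes the following vertices *over $b$* to a graph $G^\sigma$:

- a *cell* of *core* vertices $(b,i,\alpha)$, where $\alpha\in\mathbb F_2^{E(b)}$ and $\sum_e\alpha(e)=\varepsilon_i+\sigma\mathbf 1[b=b_0]$;
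- $p$ *pads*;
- $t_i$ *tags*, each adjacent to the whole cell and to all pads of this layer.

Core vertices $(b,i,\alpha)$ and $(b',i',\alpha')$ are adjacent if $e=bb'\in E(B)$ and $\alpha(e)=\alpha'(e)$. Finally, add a disjoint copy of $K$. The *basic pair* over $B$ has one layer of parity zero at each $b$ and no tags or pads.

A *shift with defect $\rho\in V(B)$* is a vector $\theta\in\mathbb F_2^{E(B)}$ with
$$\sum_{e\in E(b)}\theta(e)=\mathbf 1[b=b_0]+\mathbf 1[b=\rho]\qquad\text{for all }b.$$
A $b_0$–$\rho$ path gives such a shift, and adding a $\rho$–$\rho'$ path moves the defect to $\rho'$. Let $v\mapsto v+\theta$ add $\theta|_{E(b)}$ to the vector of a core vertex and fix all other vertices. This is an isomorphism between the parts of $G^0$ and $G^1$ not over $\rho$.

Given a haven $\beta$ on $B$, let $X(\boldsymbol v)$ be the set of base vertices under the entries of $\boldsymbol v$. A signal $f$ is *matched* if $f(\boldsymbol v+\theta)=f(\boldsymbol v)$ for every $\boldsymbol v\in V(G^0)^q$ and every shift with defect in $\beta(X(\boldsymbol v))$.

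**Lemma C.2.** *Matched signals are closed under linear combinations, products and the $S_i$, and have equal totals. Hence $G^0$ and $G^1$ are equivalent whenever all generators are matched.*

*Proof.* Only closure under $S_i$ needs an argument. Fix $\boldsymbol v$ and $\theta$ as above, and let $Y$ be the set of base vertices under the entries other than the $i$th. The defect of $\theta$ lies in $\beta(Y)$.

For each $b$, move the defect into $\beta(Y\cup\{b\})$ along a path in $\beta(Y)$. The new shift $\theta_b$ agrees with $\theta$ on all edges at $Y$. So $w\mapsto w+\theta_b$ pairs the summands over $b$ of $S_if(\boldsymbol v)$ with equal summands of $S_if(\boldsymbol v+\theta)$. For $w\in K$, use $\theta$ itself.

Finally, the matched signal $S_1\cdots S_qf$ equals the total of $f$ on each graph. ∎

A *placement* of a graph $J$ assigns to each of its vertices either a vertex of $K$, or a base vertex together with a kind (core, tag or pad). Every homomorphism $J\to G^\sigma$ has a placement. We consider only placements in which each edge outside $K$ is core–core over an edge of $B$, or core–tag or tag–pad over one base vertex. A *cluster over $\rho$* is a component of the subgraph of $J$ induced by the vertices placed over $\rho$.

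**Lemma C.3.** *Fix a placement of $J$ and a shift $\theta$ with defect $\rho$. Pin some vertices, none over $\rho$, to $\boldsymbol v$ in $G^0$ and to $\boldsymbol v+\theta$ in $G^1$. Weight a homomorphism by $\prod_y w_y(i_y)$, where $y$ ranges over the core vertices of $J$ and $i_y$ is the layer of its image. Suppose that every cluster $Q$ over $\rho$ containing a core vertex satisfies*
$$\sum_{i\in I_\rho}(-1)^{\varepsilon_i}\,t_i^{\tau(Q)}\prod_{\text{core }y\in Q}w_y(i)=0,$$
*where $\tau(Q)$ is its number of tags. Then the weighted counts with this placement agree in $G^0$ and $G^1$.*

*Proof.* Fix the images of all vertices not over $\rho$, and the vectors $\alpha_y\in\mathbb F_2^{E(\rho)}$ of the core vertices over $\rho$. Adding $\theta$ is a bijection between these partial maps for $G^0$ and for $G^1$. It preserves the weights already fixed and the validity of every edge with an end not over $\rho$.

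The remaining sum factorizes over clusters, and each cluster must map into one layer. A cluster without core vertices gives the same factor on both sides. A cluster whose vectors have different parities gives zero on both sides. Otherwise let $\varepsilon$ be the common parity and $\pi$ the number of pads. The factor in $G^0$ is
$$p^{\pi}\sum_{i:\,\varepsilon_i=\varepsilon}t_i^{\tau(Q)}\prod_yw_y(i).$$
The factor in $G^1$ is the same with $\varepsilon+1$ in place of $\varepsilon$. They agree by hypothesis. ∎

**Lemma C.4.** *Let $F$ arise from $B$ by attaching $\ell(b)\ge0$ leaves to each $b$. Suppose that $\sum_{i\in I_b}(-1)^{\varepsilon_i}t_i^\tau$ is zero for $0\le\tau<\ell(b)$ and equals $m_b\ne0$ for $\tau=\ell(b)$. Let $J$ be connected with $|E(J)|\le|E(F)|$. Then each placement contributes either $0$ or*
$$2^{|E(B)|-|V(B)|+1}\prod_bm_b$$
*to $\hom(J,G^0)-\hom(J,G^1)$. The nonzero value occurs if and only if $J\cong F$.*

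*Proof.* Suppose that a placement contributes a nonzero amount. For each $\rho$, take a shift $\theta$ with defect $\rho$. Two facts follow.

First, some core vertex $y_\rho$ over $\rho$ has an incident edge over every member of $E(\rho)$. Otherwise choose a missing edge $e_y$ for each core vertex $y$ over $\rho$. Adding $\theta$ to all images and then flipping coordinate $e_y$ in the image of each such $y$ would be a bijection between the two sets of homomorphisms.

Second, by Lemma C.3, some cluster over $\rho$ has a core vertex and at least $\ell(\rho)$ tags. It therefore has at least $\ell(\rho)$ edges.

These facts account for $|E(B)|+\sum_\rho\ell(\rho)=|E(F)|$ edges, so $J$ has no others. Each edge $bb'$ of $B$ has a unique preimage, which must be $y_by_{b'}$. Each selected cluster is a star with a core center and $\ell(\rho)$ tags. Since $J$ is connected, that center is $y_\rho$ and there are no further vertices. Thus $J\cong F$.

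For any placement of this form, fix the layers $i_b$ of the vertices $y_b$. Their vectors combine into a solution $\alpha\in\mathbb F_2^{E(B)}$ of
$$\sum_{e\in E(b)}\alpha(e)=\varepsilon_{i_b}+\sigma\mathbf 1[b=b_0]\qquad(b\in V(B)).$$
There are $2^{|E(B)|-|V(B)|+1}$ solutions if $\sum_b\varepsilon_{i_b}=\sigma$, and none otherwise. The tags contribute $\prod_bt_{i_b}^{\ell(b)}$. Summing over layers gives the stated difference. ∎

### C.3 The Lower Bound for the Normalized Laplacian

**Lemma C.5.** *Suppose that the cell of each layer $i$ has constant degree $d_i>0$, the same in both graphs. Put $\omega_i=d_i^{-1/2}$ if $T=\widetilde L$, and $\omega_i=1$ if $T=A$. Let $\ell:V(B)\to\mathbb N_0$ satisfy $\sum_{b\in\beta(X)}(1+\ell(b))>s$ for all $X$. Assume that, for every $b$,*
$$\sum_{i\in I_b}(-1)^{\varepsilon_i}t_i^\tau\omega_i^j=0\qquad\text{for }0\le\tau\le\ell(b),\ \ 0\le j\le q,\ \ (\tau,j)\ne(\ell(b),0).\tag{1}$$
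*Then every response is matched. If $q=2$ and $\ell\equiv0$, the case $j=2$ of (1) suffices for the responses of the identity signal.*

*Proof. Step 1: restrict the tails to the core.* Let $N_0$ be $N$ with all entries outside the core block set to zero. Call a vertex function $\varphi$ matched if $\boldsymbol v\mapsto\varphi(v_1)$ is matched. Call an operator *separable* if it is a linear combination, with the same coefficients in both graphs, of operators $\varphi\psi^\top$ with $\varphi,\psi$ matched. Applying $\varphi\psi^\top$ in coordinate $i$ sends $f$ to $\varphi(v_i)\,S_i(\psi(v_i)f)$. So separable operators preserve matched signals.

The indicators of cells and of individual non-core vertices are matched. Hence $N-N_0$ is separable. The signals $N(v_1,v_2)$ and $N_0(v_1,v_2)$ are matched, so the symmetric matrices $N$ and $N_0$ preserve matched vertex functions. It follows that
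$$N^a-N_0^a=\sum_{c=0}^{a-1}N^c(N-N_0)N_0^{a-1-c}$$
is separable. After expanding the tensor product, it suffices to treat $(N_0^{a_1}\otimes\dots\otimes N_0^{a_q})h$ for all exponents, where $N_0^0=I$.

*Step 2: move the defect.* This signal counts homomorphisms of $H^+$ that send all tail edges into the core. Each core vertex $y$ has weight $w_y(i)=\omega_i^{j(y)}$, where $j(y)$ is the number of tail edges at $y$.

Fix $\boldsymbol v$, a shift $\theta$ with defect in $\beta(X(\boldsymbol v))$, and a placement. There are at most $s$ plain vertices, so some $\rho\in\beta(X(\boldsymbol v))$ has at most $\ell(\rho)$ plain vertices over it. Move the defect to $\rho$ inside $\beta(X(\boldsymbol v))$. This does not change $\boldsymbol v+\theta$.

Consider a cluster over $\rho$ with a core vertex and $\tau$ tags, and let $j$ be the sum of $j(y)$ over the cluster. An inner tail vertex has only core neighbors, so it forms a cluster by itself, with $j=2\le q$. In any other cluster, $j$ counts tails ending at its ports, so again $j\le q$.

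All vertices over $\rho$ are free, and a free vertex with $j(y)=0$ is plain. In particular all tags in the cluster are plain, so $\tau\le\ell(\rho)$. If $j=0$, its core vertices are plain too, so $\tau<\ell(\rho)$. Thus (1) supplies the hypothesis of Lemma C.3.

For the identity signal with $q=2$, every free vertex is a cluster by itself and has $j(y)=2$. ∎

**Proposition C.6.** *For each connected $F\notin\mathcal F_{k,s}$, there is a construction satisfying the hypotheses of Lemma C.4 whose two graphs are $\mathrm{Spec}^{\widetilde L}(k,s)$-equivalent for every $K$.*

*Proof.* The graph $F$ is not a tree. Let $B$ be $F$ with its leaves deleted, and let $\ell(b)$ count the leaves deleted at $b$. Lemma B.2 gives a haven $\beta_F$ on $F$ whose values have more than $s$ vertices.

No value of $\beta_F$ is a single leaf $u$. Otherwise its neighbor $b$ would satisfy $\beta_F(\{b\})=\{u\}$, leaving no choice for $\beta_F(\{b,u\})$. Therefore $\beta(X):=\beta_F(X)\cap V(B)$ is a haven on $B$, and $\sum_{b\in\beta(X)}(1+\ell(b))=|\beta_F(X)|>s$.

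For each $b$, choose a set $\Gamma_b$ of $q+2\ell(b)+1$ positive integers. For $c\in\Gamma_b$, put
$$\mu_c=\frac{\Lambda_b\,c^q}{\prod_{c'\in\Gamma_b\setminus\{c\}}(c-c')},$$
where the positive integer $\Lambda_b$ clears all denominators. Comparing leading coefficients in the Lagrange interpolation of $x^{q+m}$ on $\Gamma_b$ gives
$$\sum_{c\in\Gamma_b}\mu_c\,c^m=\begin{cases}0,&-q\le m<2\ell(b),\\ \Lambda_b,&m=2\ell(b).\end{cases}\tag{2}$$
Create $|\mu_c|$ layers of *scale* $c$. Give them parity zero if $\mu_c>0$, and parity one otherwise.

In both graphs, every core vertex over $b$ has
$$\kappa_b=\sum_{b'\sim b}|I_{b'}|\,2^{\deg_B(b')-2}$$
core neighbors. The term for $b'$ is clear when $\deg_B(b')\ge2$. If $\deg_B(b')=1$, then $\ell(b')\ge1$. In that case (2) with $m=0$ shows that half the layers at $b'$ have each parity, which gives the same formula.

Set $M=2\max_b\kappa_b$ and $p=M$. For a layer $i\in I_b$ of scale $c_i$, set $t_i=Mc_i^2-\kappa_b$. Then $d_i=Mc_i^2$, and $t_i^\tau d_i^{-j/2}$ is a Laurent polynomial in $c_i$ with exponents in $[-j,\,2\tau-j]$. Its coefficients do not depend on $i\in I_b$.

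For the pairs $(\tau,j)$ in (1), these exponents lie in $[-q,\,2\ell(b)-1]$, so (2) proves (1). It also gives $m_b=M^{\ell(b)}\Lambda_b\ne0$. Lemmas C.5 and C.2 complete the proof. ∎

### C.4 The Lower Bound for the Adjacency Matrix

**Proposition C.7.** *For each connected $F\notin\mathcal F^+_{k,s}$, the basic pair over $B=F$ is $\mathrm{Spec}^A(k,s)$-equivalent for every $K$.*

*Proof.* Lemma B.2 gives a haven $\beta$ whose values pairwise touch and have more than $s$ unexposed vertices. A *branch vertex* is a vertex of degree at least three in $F$.

*Step 1: every value of $\beta$ contains a branch vertex.* Suppose that $C=\beta(X)$ contains none. Enlarging $X$ if necessary, we may assume that $X\neq\emptyset$. Then $C$ is a path. If some vertex of $\partial C$ has exactly one neighbor in $C$, all of $C$ is exposed, a contradiction. Otherwise $\partial C=\{x\}$ and $x$ is adjacent to both ends of $C$. For an end $y$, we then have $\beta(\{x,y\})=C\setminus\{y\}$, which is entirely exposed. This is again a contradiction.

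We record a consequence.

(∗) *If a path, possibly closed, has its ends outside a value $C$ of $\beta$ and all its inner vertices have degree two, then it avoids $C$.*

A *thread* is a maximal path, possibly closed, whose inner vertices have degree two. The threads partition $E(F)$.

*Step 2: a parity certificate.* Suppose that a response is not matched at $\boldsymbol v$ and $\theta$. Put $X=X(\boldsymbol v)$, and let $\rho\in\beta(X)$ be the defect. Some placement of $H^+$ has different counts on the two sides. Components placed in $K$ give a common factor, and we discard them. The placement is then a homomorphism $\phi:H^+\to F$.

Its lifts are the solutions of a linear system over $\mathbb F_2$. There is a parity equation for each free vertex and an agreement equation for each edge. After translation by $\theta$, the two systems differ only in the right-hand sides of the parity equations over $\rho$. Since their solution counts differ, exactly one is solvable. Hence some set of equations has left-hand sides summing to zero and contains an odd number of the changed equations.

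This set consists of a set $S$ of edges and a set $O$ of free vertices, with $|O\cap\phi^{-1}(\rho)|$ odd. For every free $y$ and every $e\in E(\phi(y))$,
$$\#\{\text{edges of }S\text{ at }y\text{ over }e\}\equiv\mathbf 1[y\in O]\pmod2.\tag{3}$$
In particular, an inner tail vertex in $O$ does not lie over a branch vertex.

Let $R=\{b:|O\cap\phi^{-1}(b)|\text{ is odd}\}$, and write $\mathrm{cut}(R)$ for the edges with exactly one end in $R$. Count the ends of the $S$-edges over a fixed edge of $F$ modulo two. By (3), every edge of $\mathrm{cut}(R)$ is the image of an $S$-edge at a pinned vertex. Thus $X$ covers $\mathrm{cut}(R)$. Since $\rho\in R$, we obtain $\beta(X)\subseteq R$.

*Step 3: simplify the tails.* A tail is *intact* if it has positive length and all its edges lie in $S$. On every other tail, remove from $S$ the initial run of $S$-edges starting at $x_i$, and remove the inner tail vertices of that run from $O$. Condition (3) survives, so $X$ still covers $\mathrm{cut}(R)$. The set $R$ changes only at non-branch vertices. By Step 1, we still have $\beta(X)\subseteq R$.

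Put $z_i=\phi(r_i)$ and $Z=\{z_i\}_i$, and let $X_0=\{z_i:a_i=0\}\subseteq X$. For a tail of positive length, let $e_i$ and $e_i'$ be the images of its edges at $x_i$ and at $r_i$. Define $R'$ like $R$, but count only the ports and plain vertices in $O$. Then:

- (a) Every edge of $\mathrm{cut}(R)$ meets $X_0$ or equals $e_i$ for an intact tail $i$.
- (b) Every edge of $\mathrm{cut}(R')$ meets $X_0$ or equals some $e_i'$.
- (c) $R$ and $R'$ have the same branch vertices, and $|R'\setminus Z|\le s$.
- (d) For an intact tail, $e_i$ and $e_i'$ lie on the same thread.

Fact (a) is the count from Step 2, and (b) is the same count restricted to $S\cap E(H)$. Fact (c) follows from the remark after (3) and the bound on plain vertices. For (d), two consecutive tail edges with different images meet at a vertex of $O$, whose image has degree two by (3).

*Step 4: choose a separator.* For each edge of $\mathrm{cut}(R)$ that misses $X_0$, *select* one intact tail $i$ with $e_i$ equal to that edge. Let $u_i$ be the end of $e_i$ outside $R$, and let $U$ be the set of these ends.

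The set $X_0\cup U$ has size at most $q$ and covers $\mathrm{cut}(R)$. So $\beta(X_0\cup U)$ is contained in $R$ or disjoint from it. In the latter case it touches $\beta(X)\subseteq R$ through a cut edge that misses $X_0$ and has its outer end outside $U$. This is impossible, so $\beta(X_0\cup U)\subseteq R$.

Extend $X_0\cup U$ to a set $X'$ as follows. For each $u\in U$, designate one selected tail with $u_i=u$. For every other selected tail $j$, add the first vertex of degree different from two that is reached by leaving $u_j$ along $e_j$. For every unselected tail $i$, add $z_i$.

Each tail accounts for at most one vertex of $X'$, so $|X'|\le q$. Put $C=\beta(X')\subseteq R$. By (∗), the end in $R$ of a selected but undesignated $e_j$ is not in $C$. Therefore every $u\in U$ has at most one neighbor in $C$.

*Step 5: count the unexposed vertices of $C$.* We first show that a vertex $c\in C$ on the thread of a selected $e_i$ is exposed. Follow that thread from $c$ to $u_i$ through vertices of degree two, and let $x$ be the first vertex outside $C$. If $x=u_i$, then $x$ has exactly one neighbor in $C$ by Step 4. Otherwise $x$ has degree two, and its next neighbor lies outside $C$ by (∗). In both cases the path from $x$ back to $c$ is an arm.

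Now let $c\in C$. If $c=z_i$ for some $i$, then $z_i\notin X'$, so tail $i$ is selected. By (d), $c$ is exposed.

If $c\notin R'$, follow a path in $C$ from $c$ to a branch vertex, which lies in $R'$ by (c). Let $e$ be the first edge entering $R'$. The preceding vertices lie in $R\setminus R'$ and are not branch vertices, so $c$ lies on the thread of $e$. Both ends of $e$ are in $C$. By (b), $e=e_i'$ for a tail with $z_i\notin X'$. That tail is selected, and $c$ is again exposed by (d).

All unexposed vertices of $C$ therefore lie in $R'\setminus Z$. By (c) there are at most $s$ of them, contradicting the choice of $\beta$. So every response is matched, and Lemma C.2 applies. ∎

### C.5 Proofs of Theorem 4.2 and Corollary 4.4

*Proof of Theorem 4.2.* The "if" directions follow from Lemma C.1, since the constant filter recovers the raw signals. For the same reason, the "only if" direction of (i) follows from that of (ii).

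Let $\mathcal F$ be the class in (ii) or (iii), and suppose that the support of $f$ is not contained in it. A graph lies in $\mathcal F$ exactly when all its components do. Let $F_1,\dots,F_m$ be the distinct components of the graphs in the support. Then
$$f=P(\hom(F_1,\cdot),\dots,\hom(F_m,\cdot))$$
for a polynomial $P$ involving every variable. Number the components so that $F_1$ has the most edges among those outside $\mathcal F$.

Apply Proposition C.6 or C.7 to $F_1$. This gives equivalent graphs $G^0_K,G^1_K$ for every $K$. Lemma C.4 applies in both cases, with $\ell\equiv0$ for the basic pair. For $j\ne1$, the counts of $F_j$ agree, by Lemma C.1 if $F_j\in\mathcal F$ and by Lemma C.4 otherwise. The counts of $F_1$ differ by some $\eta\ne0$ independent of $K$.

Counts from connected graphs add over disjoint unions. Hence, for a fixed vector $\boldsymbol x$,
$$f(G^0_K)-f(G^1_K)=P(\boldsymbol x+\boldsymbol y+\eta\boldsymbol e_1)-P(\boldsymbol x+\boldsymbol y),\qquad y_j=\hom(F_j,K).$$
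This is a nonzero polynomial in $\boldsymbol y$, so it is a nontrivial linear combination of homomorphism counts into $K$. The functions $\hom(J,\cdot)$ for pairwise non-isomorphic simple $J$ are linearly independent on simple graphs (Lovász, 2012, Chapter 5). The difference is therefore nonzero for some $K$. ∎

*Proof of Corollary 4.4.* (i) For $T=A$, every response is a rooted homomorphism count. Products and the $S_i$ send rooted homomorphism counts to rooted homomorphism counts or to zero. By Lemma B.1, equivalence is therefore equality of homomorphism counts from some class of graphs. Theorem 4.2(iii) shows that this class lies in $\mathcal F^+_{k,s}$, that every member of $\mathcal F^+_{k,s}$ is counted, and that no other graph is.

(ii) Take the basic pair over the graph $\Theta$ of Example 4.3, with $K$ empty. By Lemma B.2, $\Theta$ has a haven whose values have more than $s$ vertices. For any placement of a template from $\mathfrak C_s$, the defect can thus be moved to a base vertex with nothing placed over it. Lemmas C.3 and C.2 show that the pair is $\mathrm{Raw}(k,s)$-equivalent.

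Let $h=\mathbf 1[v_1=\dots=v_q]$ and $a=2s+3$. The total of $\big((N^a\otimes\dots\otimes N^a)h\big)^q$ on $G^\sigma$ is
$$\sum_{g:\Theta\to G^\sigma}\ \prod_{y\in V(\Theta)}\deg(g(y))^{-\deg_\Theta(y)/2}.$$
Since $\Theta$ has minimum degree two, degrees in the pair depend only on the base vertex. The weight is therefore positive and depends only on the placement. By Lemma C.4 the two totals differ, which proves strictness.

Suppose that some class characterized $\mathrm{Spec}^{\widetilde L}(k,s)$. By Theorem 4.2, $\mathrm{Raw}(k,s)$ would count all its members. This contradicts strictness. ∎

## D Proofs for Section 5

Put $m=k+2$. We use two identities.

First, let $\Phi$ indicate that a $q$-tuple spans a $q$-clique. For $T=\widetilde L$,
$$\Phi(\boldsymbol v)\,\big[(N\otimes I\otimes\dots\otimes I)\Phi\big](\boldsymbol v)=\Phi(\boldsymbol v)\deg(v_1)^{-1/2}\sum_{w\sim v_1,\dots,v_q}\deg(w)^{-1/2}.$$
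Every function of the degrees of $v_1,\dots,v_q$ lies in $\mathcal E$. By Lemma B.1, Spec $k$-FWL therefore determines both
$$\sum_{Q}\sum_{w\in Q}\deg(w)^{-1/2}\qquad\text{and}\qquad\sum_Q\prod_{w\in Q}\deg(w)^{-1/2},\tag{4}$$
where $Q$ ranges over the $m$-cliques.

Second, consider the layered graphs with $B=K_m$, the haven $\beta(X)=V(B)\setminus X$, empty $K$, and the same layers at each base vertex. Tags and pads lie in no triangle, so an $m$-clique has one core vertex over each base vertex. For layer weights $\omega_i$, the solution count in Lemma C.4 gives
$$\sum_{Q\subseteq G^\sigma}\ \prod_{(b,i,\alpha)\in Q}\omega_i=2^{\binom m2-m}\Big[\Big(\sum_i\omega_i\Big)^m+(-1)^\sigma\Big(\sum_i(-1)^{\varepsilon_i}\omega_i\Big)^m\Big].\tag{5}$$

*Proof of Theorem 5.1.* (i) The first quantity in (4) is the same for both graphs. For each of them it lies between $m\,\mathrm{sub}(K_m,\cdot)/\sqrt\Delta$ and $m\,\mathrm{sub}(K_m,\cdot)/\sqrt\delta$.

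(ii) Apply the construction of Proposition C.6 to $F=K_m$ and $s=0$, with
$$\Gamma_b=\{1,\dots,q,\gamma\},\qquad\Lambda_b=\Lambda=(q-1)!\prod_{c=1}^q(\gamma-c).$$
Then $\mu_\gamma=(q-1)!\,\gamma^q>0$, and $|\mu_c|=O_k(\Lambda/\gamma)$ for $c\le q$.

Let $n_0$ and $n_1$ be the numbers of layers of parity zero and one at a base vertex. By (2), $n_0-n_1=\Lambda$ and $n_1>0$. Also $n_1=O_k(\Lambda/\gamma)$. Put $\zeta=2n_1/\Lambda=O_k(1/\gamma)$. By (5) with unit weights, both clique counts are positive, and their ratio is
$$\frac{(1+\zeta)^m+1}{(1+\zeta)^m-1}=\Omega_k(\gamma).$$

Core vertices have degree in $[M,M\gamma^2]$. Tags have degree $M+2^k\le2M$, and pads have degree $t_i\in[M/2,M\gamma^2]$. Thus $\Delta/\delta\le2\gamma^2$. Both $M$ and the number of layers are $O_k(\gamma^q)$, so there are $O_k(\gamma^{2q+2})=O_k(\gamma^{2k+4})$ vertices.

It remains to check connectedness. Both parities occur, so every vector occurs over every base vertex. Two core vertices over $b$ that agree in some coordinate have a common neighbor. Since $|E(b)|\ge2$, all core vertices over $b$ lie in one component. Base edges join these components, and all tags and pads are attached to them. ∎

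*Proof of Proposition 5.2.* (i) We have $K_m\in\mathcal F^+_{k,0}\setminus\mathcal F_{k,0}$. So Theorem 4.2 gives a pair distinguished with $A$ but not with $\widetilde L$.

Conversely, take $B=K_m$, $p=0$, and two layers with $(\varepsilon,t)=(0,0)$ and $(1,1)$. Condition (1) holds for $T=A$ with $\ell\equiv0$, so the pair is equivalent with $A$. The two layers have different degrees. By (5) with $\omega_i=d_i^{-1/2}$, the second quantity in (4) differs between the graphs.

(ii) Spec 1-WL is at least as expressive because the identity signal is an atomic-type indicator. For strictness, take $B=K_3$, $p=0$, and three layers with $(\varepsilon,t)=(0,0),(1,6),(1,6)$. Each graph has 18 core vertices and 36 tags, and the three cells at each base vertex have degrees $6,12,12$.

Since $\frac16-\frac1{12}-\frac1{12}=0$, the last assertion of Lemma C.5 and Lemma C.2 show that the graphs are SI 1-WL-equivalent. Since $\frac1{\sqrt6}-\frac2{\sqrt{12}}\neq0$, identities (4) and (5) show that Spec 1-WL distinguishes them. ∎
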